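\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Stability of Relay-Assisted Multiple Access:\\ A Bottleneck Criterion for $N$ Sources and the Closure of the Stability Region for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relay-assisted random access on a collision channel with erasures, with arrivals that are i.i.d.\ over slots and access probabilities in $(0,1)$. For any number of sources we reduce stability, apart from an equality case, to one inequality on the idle probability of a single dominant system. For two sources and one relay we improve both bounds of Pappas, Kountouris, Ephremides and Traganitis. We also determine in closed form, up to its boundary, the set of rates that some choice of access probabilities stabilizes in that network.
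\end{abstract}

\section{Introduction}\label{sec:intro}

The study of relaying began in information theory~\cite{vdM,CEG}. Later work showed that a relay which merely stores and forwards overheard packets can also enlarge the set of stable arrival rates~\cite{Sadek,Rong}. Under random access the queues of such a network interact, and exact results concern cases with at most two interacting queues, such as one source and one relay~\cite{Partial} or saturated sources~\cite{Saturated}.

Pappas, Kountouris, Ephremides and Traganitis~\cite{PKET} considered two bursty sources and one relay, which makes three queues. For fixed access probabilities they gave an inner and an outer bound, and they proposed the case of $N$ sources as further work. Their outer bound ignores the collisions caused by the relay, and in their first example it exceeds the inner bound by $64\%$ at equal rates.

More is known when no packets are forwarded. The two-user region was found in~\cite{TM} and rederived with dominant systems in~\cite{RE}. For more users there are exact recursive conditions~\cite{Szp,BJL}, a ranking of the queues by stability~\cite{LE}, and a polyhedral inner bound~\cite{KM}. The closure of the stability region, meaning its union over all access probabilities, is conjectured to equal the region of Massey and Mathys~\cite{MM}. Anantharam~\cite{Ana} proved this for a special correlated arrival law, and it holds asymptotically for many users~\cite{BMP}; see also~\cite{XWW}. Forwarding adds two difficulties. It destroys the slot-by-slot ordering on which dominant systems rest, and it makes one queue grow exactly when another shrinks.

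This paper makes three contributions. All of them assume arrivals that are i.i.d.\ over slots and access probabilities in $(0,1)$, and all allow batch arrivals, dependence between the nodes' arrivals within a slot, and forwarding between any two nodes.
\begin{itemize}
\item For any number of nodes, stability is decided by one explicitly identified dominant system, except in an equality case. The criterion involves an idle probability for which we have no general closed form.
\item For three nodes we obtain closed-form inner and outer bounds. For the scheme of~\cite{PKET} they improve both earlier bounds. With the access probabilities used there, they differ by less than $5.5\%$ in every direction and for all link qualities.
\item For three nodes we determine the closure of the stability region, up to its boundary, together with optimal access probabilities.
\end{itemize}

The proofs use a change of time under which the network becomes monotone, and a maximum principle which compares two interacting queues with two independent ones. The idea of deriving a converse from positive dependence between the queues is Anantharam's~\cite{Ana}. His tool, Harris's inequality, does not apply when packets move between queues.

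Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:dom}--\ref{sec:closure} contain the proofs. Section~\ref{sec:num} gives examples and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

The nodes $\V=\{0,1,\dots,N\}$ have infinite buffers and share a slotted channel to a common destination. We write $\bar q=1-q$ and $\N=\{0,1,\dots\}$, and we assume the following throughout.
\begin{enumerate}
\item[(A1)] In each slot a nonempty node $i$ transmits with probability $q_i\in(0,1)$, independently of everything else. If two or more nodes transmit, no packet moves.
\item[(A2)] A packet sent alone by node $i$ leaves its queue with probability $s_i\in(0,1]$. It then joins queue $j$ with probability $r_{ij}$, and otherwise is delivered. The matrix $\mathbf r=(r_{ij})$ has zero diagonal and spectral radius less than one.
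\item[(A3)] At the end of each slot a vector $A\in\N^\V$ of new packets arrives. These vectors are i.i.d., with finite mean $\lambda\neq0$ and $\Pr[A=0]>0$. The coordinates of $A$ may be dependent.
\end{enumerate}

The \emph{relay scheme} of~\cite{PKET} is the case $N=2$ in which node $0$ is a relay and the sources $1,2$ have independent Bernoulli arrivals. Let $p_{ij}$ be the success probability of the link from $i$ to $j$, where $3$ denotes the destination. Then
\[
s_0=p_{03},\qquad s_i=p_{i3}+(1-p_{i3})p_{i0},\qquad r_{i0}=(1-p_{i3})p_{i0}/s_i\qquad(i=1,2),
\]
and all other $r_{ij}$ vanish. Unlike in~\cite{PKET}, $\lambda_0$ denotes the relay's own traffic, so $\lambda_0=0$ in this scheme.

\begin{definition}
The network is \emph{stable} if, starting from empty queues, every queue length converges in distribution to a finite random variable~\cite{Szp}. Otherwise it is \emph{unstable}.
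\end{definition}

The queue vector is a Markov chain. Its empty state has a self-loop and can be reached from every state. Hence the network is stable if and only if the empty state is positive recurrent, that is, if and only if the chain has a stationary law on $\N^\V$.

Let $\alpha$ solve $\alpha_i=\lambda_i+\sum_j\alpha_jr_{ji}$, and put
\[
\theta_i=q_i/\bar q_i,\qquad \mu_i=s_i\theta_i,\qquad x_i=\alpha_i/s_i,\qquad u_i=x_i/\theta_i,\qquad u=\max_i u_i .
\]
Thus $x_i$ is the fraction of slots in which node $i$ needs to transmit alone. Without forwarding and erasures, the $u_i$ give the ranking of~\cite{LE}. In the relay scheme,
\begin{equation}\label{eq:loads}
x_1=\lambda_1/s_1,\qquad x_2=\lambda_2/s_2,\qquad x_0=\beta_1x_1+\beta_2x_2,\qquad \beta_i=(1-p_{i3})p_{i0}/p_{03}.
\end{equation}

For $w\ge0$, which will be the mean number of slots per idle slot, let $\rho(w)\in[0,1]^\V$ solve
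\begin{equation}\label{eq:traffic}
\rho_i=\min\{1,\,a_i(w,\rho)/\mu_i\},\qquad a_i(w,\rho)=\lambda_iw+\sum_j\mu_j\rho_jr_{ji}.
\end{equation}
These are the traffic equations of a possibly overloaded Jackson network~\cite{GM}. Node $i$ is \emph{overloaded at $w$} if $a_i(w,\rho(w))>\mu_i$. A \emph{bottleneck} is a node that is overloaded at every $w>1/u$.

Lemma~\ref{lem:traffic} shows that $\rho(w)$ is unique, that a bottleneck exists, and that it maximizes $u_i$. In the relay scheme one may take a source with $u_i=u$ if there is one, and the relay otherwise.

\section{Main Results}\label{sec:main}

Give a bottleneck $b$ an infinite backlog, whose packets are forwarded like any others, and start the other queues empty. Let $\pi_b$ be the steady-state probability that no node transmits in this dominant system, where queues that grow without bound count as always nonempty. The formal definition is in Section~\ref{sec:dom}.

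\begin{theorem}[Criterion]\label{thm:crit}
Let $N$ be arbitrary and let $b$ be a bottleneck. The network is stable if $u<\pi_b$ and unstable if $u>\pi_b$. For independent Bernoulli arrivals, $u=\pi_b$ holds at no more than one point of each ray of arrival rates.
\end{theorem}
\begin{proof}See Section~\ref{sec:dom}.\end{proof}

\begin{theorem}[Inner bound]\label{thm:in}
Let $N$ be arbitrary and list the nodes in any order $i_0,\dots,i_N$. The network is stable if
\begin{equation}\label{eq:in}
J_{IN}:=u+\sum_{k=0}^N\frac{x_{i_k}}{\prod_{j<k}\bar q_{i_j}}<1 .
\end{equation}
For the relay scheme, the union of these regions over all orders contains the inner bound of~\cite[Theorem~1]{PKET}.
\end{theorem}
\begin{proof}See Section~\ref{sec:inner}.\end{proof}

Theorem~\ref{thm:in} extends the bound of~\cite{KM} to networks with forwarding. For the converse, put
\[
M(w)=\prod_{i\in\V}\bigl(1+\theta_i\rho_i(w)\bigr).
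\]

\begin{theorem}[Outer bound]\label{thm:out}
Suppose that $M(w)>w$ for some $w>0$ at which at least one node is overloaded and at most two nodes are not. Then the network is unstable. In particular, a stable network with $N=2$ satisfies $M(w)\le w$ for all $w\ge1/u$, and hence
\begin{equation}\label{eq:out}
J_{OUT}:=\frac{(u+x_0)(u+x_1)(u+x_2)}{u^2}\le1 .
\end{equation}
For the relay scheme, the conditions $M(w)\le w$, $w\ge1/u$, imply the non-strict form of the outer bound of~\cite[Theorem~2]{PKET}.
\end{theorem}
\begin{proof}See Section~\ref{sec:outer}.\end{proof}

Without forwarding and erasures, $J_{OUT}=1$ is the boundary of the independence approximation of~\cite{BMP}. Here it is a rigorous bound, and the next statement limits its error.

\begin{corollary}\label{cor:gap}
Let $N=2$ and order the nodes by decreasing $u_i$. Then
\[
1\le\frac{J_{IN}}{J_{OUT}}\le1+\max_{i\ne j}\frac{q_iq_j}{(\sqrt{\bar q_i}+\sqrt{\bar q_j})^2}.
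\]
Moreover $J_{IN}=J_{OUT}$ if the two largest $u_i$ are equal or the smallest is zero.
\end{corollary}

After optimization over the access probabilities the gap disappears.

\begin{theorem}[Closure]\label{thm:closure}
Let $N=2$ and
\[
\kappa=\inf_{v>0}\frac{(v+x_0)(v+x_1)(v+x_2)}{v^2}.
\]
If $\kappa<1$, some $q\in(0,1)^3$ makes the network stable. If $\kappa>1$, no $q\in(0,1)^3$ does.

For the relay scheme with $\beta_1+\beta_2>0$, the part of the boundary $\kappa=1$ with $\lambda_1,\lambda_2>0$ is the curve
\begin{equation}\label{eq:curve}
\lambda_1=s_1q_1\bar q_2\bar q_0,\quad \lambda_2=s_2q_2\bar q_1\bar q_0,
\qquad\text{where}\quad q_0+q_1+q_2=1,\quad \theta_0=\beta_1\theta_1+\beta_2\theta_2 .
\end{equation}
Each such $q$ stabilizes $t(\lambda_1,\lambda_2)$ for all $0<t<1$.
\end{theorem}
\begin{proof}Section~\ref{sec:closure} proves this theorem and Corollary~\ref{cor:gap}.\end{proof}

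Thus, for three nodes and up to its boundary, the closure depends on the arrival law only through its mean.

\section{The Stability Criterion: Stochastic Dominance in Idle Time}\label{sec:dom}

Dummy packets do not lengthen every queue in every slot. A dummy packet of source $1$ may collide with a packet of source $2$ that would have moved to the relay, and the relay queue is then shorter than in the original system. We therefore compare systems on a different clock.

\subsection{The traffic equations}

For $B\subseteq\V$, let $\rho^B(w)$ solve (\ref{eq:traffic}) with the equations for $i\in B$ replaced by $\rho_i=1$. Put $M_B(w)=\prod_i(1+\theta_i\rho^B_i(w))$.

\begin{lemma}\label{lem:traffic}
The solution $\rho^B(w)$ exists and is unique. It is continuous and nondecreasing in $(w,\lambda,\mathbf r)$, and nondecreasing in $B$. In addition:
\begin{enumerate}
\item[(a)] $\mu_i\rho_i(w)\le a_i(w,\rho(w))\le w\alpha_i$, so $\rho_i(w)\le wu_i$. All these are equalities if no node is overloaded at $w$, which is the case for $w\le1/u$.
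\item[(b)] If every node of $B$ is overloaded at $w$, then $\rho^B(w)=\rho(w)$.
\item[(c)] A bottleneck exists, and every bottleneck $b$ has $u_b=u$. Every node with $u_b=u$ and $\lambda_b>0$ is a bottleneck.
\end{enumerate}
\end{lemma}
\begin{proof}
In the variables $d_i=\mu_i\rho_i$ the equations read $d=F(d)$. The map $F$ is nondecreasing in $d$, in $(w,\lambda,\mathbf r)$ and in $B$, and $|F(d)-F(d')|\le\mathbf r^{\top}|d-d'|$ coordinatewise. Since $\mathbf r$ has spectral radius less than one, the iterates of $F$ converge to a unique fixed point, locally uniformly in the parameters. This gives the first assertions, and (b) follows from uniqueness.

For $B=\emptyset$ we have $d\le w\lambda+\mathbf r^\top d$, with equality if no node is overloaded. Iterating gives $d\le w\alpha$, again with equality in that case. This proves (a).

If $w>1/u$, then $\rho_i(w)=wu_i$ cannot hold for all $i$, so some node is overloaded. The overloaded set grows with $w$, so some $b$ is overloaded at all $w>1/u$. For such $w$ we have $\mu_b<w\alpha_b$, whence $u_b=u$. Conversely, if $u_b=u$, then $a_b(w,\rho(w))=\mu_b$ at $w=1/u$, and this quantity increases strictly with $w$ when $\lambda_b>0$.
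\end{proof}

\subsection{The idle-time process}

Let $Z_i=\one\{Q_i\ge1\}$. For $T\subseteq\V$ write $\theta^T=\prod_{i\in T}\theta_i$ and $Z^T=\prod_{i\in T}Z_i$.

Attach to each $T$, including $T=\emptyset$, an independent Poisson clock of rate $\theta^T$. Each ring carries an independent mark $\xi\in\mathbb Z^\V$, distributed as the change of the queue vector, arrivals included, in a slot in which exactly the nodes of $T$ transmit. The ring is \emph{effective} if $Z^T=1$, and then $Q$ moves to $Q+\xi$. Other rings are ignored. The generator is
\[
Gf(Q)=\sum_T\theta^TZ^T\,\E_T[f(Q+\xi)-f(Q)],
\]
and the marks have the property
\begin{equation}\label{eq:marks}
\xi_i\ge0\ \text{ if }T\ne\{i\},\qquad \xi_i\ge-1\ \text{ if }T=\{i\}.
\end{equation}

Effective rings occur at total rate
\[
\Psi=\prod_i(1+\theta_iZ_i),\qquad 1\le\Psi\le\Psi_{\max}:=\prod_i(1+\theta_i).
\]
The ratio $\theta^TZ^T/\Psi$ is the probability that exactly $T$ transmits in a slot. Hence $G=\Psi\,(P-I)$, where $P$ is the kernel of the slotted chain. We write $\nu(f)$ for the mean of $f$ under a law $\nu$. A law $\nu$ is stationary for $G$ if and only if $\Psi\nu/\nu(\Psi)$ is stationary for $P$. Under the latter law a slot is idle with probability $1/\nu(\Psi)$.

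We let the queues take values in the compact space $\N\cup\{\infty\}$. An infinite queue stays infinite and a finite queue stays finite.

\begin{lemma}\label{lem:mono}
Let two processes $Q,Q'$ use the same clocks, with marks $\xi\le\xi'$ that both satisfy (\ref{eq:marks}). If $Q(0)\le Q'(0)$, then $Q(t)\le Q'(t)$ for all $t$.
\end{lemma}
\begin{proof}
A ring that is effective for $Q$ is effective for $Q'$ and preserves the order. Suppose a ring is effective for $Q'$ only. It can lower $Q'_i$ only if $T=\{i\}$, and in that case $Q_i=0$.
\end{proof}

We use the balance equation $\nu(Gf)=0$, for stationary $\nu$, with two kinds of $f$: bounded functions, and nonnegative Lipschitz functions of one coordinate that is $\nu$-almost surely finite. For the second kind, apply it to $\min\{f,L\}$ and let $L\to\infty$. Dominated convergence applies because the marks have finite means.

\subsection{The dominant systems}

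The \emph{dominant system $B$} starts with $Q_i=\infty$ for $i\in B$ and $Q_i=0$ otherwise. By Lemma~\ref{lem:mono} and the Markov property, its law increases stochastically with time, so it converges weakly to a law $\nu_B$. This law is stationary, because the clocks have finite total rate and each ring acts by a continuous map. By Lemma~\ref{lem:mono} it lies stochastically below every stationary law under which the queues in $B$ are infinite. In particular, the network is stable if and only if all queues are finite under $\nu_\emptyset$. Define
\[
w_B=\nu_B(\Psi),\qquad \pi_b=1/w_{\{b\}} .
\]

\begin{lemma}\label{lem:stat}
For every $i$, $\nu_B(Z_i)=\rho_i^B(w_B)$. If this number is less than one, then $Q_i$ is finite $\nu_B$-almost surely.
\end{lemma}
\begin{proof}
Put $\rho_j=\nu_B(Z_j)$ and fix $i\notin B$. The drift of $Q_i$ is $\lambda_i\Psi+\sum_j\mu_jr_{ji}Z_j-\mu_iZ_i$. Its mean under $\nu_B$ is $a_i(w_B,\rho)-\mu_i\rho_i$.

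Suppose $\nu_B(Q_i<\infty)>0$. Conditioning on this invariant event gives a stationary law, which must dominate $\nu_B$. So $Q_i$ is finite almost surely, and balance gives $\mu_i\rho_i=a_i(w_B,\rho)$.

Otherwise $\rho_i=1$. Since $\E Q_i(t)$ is finite and nondecreasing, the mean drift is nonnegative at all times. In the limit, $a_i(w_B,\rho)\ge\mu_i$. In both cases $\rho_i=\min\{1,a_i(w_B,\rho)/\mu_i\}$, and uniqueness gives $\rho=\rho^B(w_B)$.
\end{proof}

If the network is unstable, Lemma~\ref{lem:stat} gives $\rho_i(w_\emptyset)=1$ for some $i$. By Lemma~\ref{lem:traffic}(a),
\begin{equation}\label{eq:unst}
\text{the network is unstable}\ \Longrightarrow\ u\,w_\emptyset\ge1 .
\end{equation}
The next lemma plays the role of the indistinguishability argument of~\cite{RE}.

\begin{lemma}\label{lem:escape}
If $B\neq\emptyset$, every node of $B$ is overloaded at $w$, and $w_B\ge w$, then the network is unstable.
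\end{lemma}
\begin{proof}
For $i\in B$, let $X_i(t)$ be the sum of $\xi_i$ over the effective rings of the dominant system $B$ up to time $t$. By Lemmas~\ref{lem:traffic} and~\ref{lem:stat},
\[
\E X_i(t)/t\ \to\ a_i(w_B,\rho^B(w_B))-\mu_i\ \ge\ a_i(w,\rho(w))-\mu_i>0 .
\]
Fix $\tau$ with $\E X_i(\tau)>0$ for all $i\in B$.

Run a copy in which the queues outside $B$ are emptied at times $\tau,2\tau,\dots$. It stays below the dominant system. A ring that is effective for the dominant system but not for the copy has $T\not\subseteq B$, so it has $\xi_i\ge0$ for all $i\in B$. Thus $X_i(n\tau)$ is at least a sum of $n$ independent copies of $X_i(\tau)$. Within the next interval, $X_i$ falls by at most the number of rings of clock $\{i\}$, which is $o(n)$ almost surely. Hence $X_i(t)\to\infty$ almost surely.

Choose $L$ so that, with positive probability, $L+X_i(t)\ge1$ for all $t$ and all $i\in B$. On this event the actual network, started with $L$ packets at each node of $B$ and none elsewhere, has the same effective rings as the dominant system and never empties. By Lemma~\ref{lem:mono}, it never empties from any larger initial state either. Overloaded nodes have $\alpha_i>0$, so such a state can be reached from the empty state. The empty state is therefore transient.
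\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
If $u<\pi_b$, then $uw_\emptyset\le uw_{\{b\}}<1$, and the network is stable by (\ref{eq:unst}). If $u>\pi_b$, then $w_{\{b\}}>1/u$. So $b$ is overloaded at $w_{\{b\}}$, and Lemma~\ref{lem:escape} applies.

Along a ray $t\lambda$ of Bernoulli rates, the set of bottlenecks is fixed and $u$ is proportional to $t$. By Lemma~\ref{lem:mono}, $\pi_b$ is nonincreasing in $t$. So $u=\pi_b$ holds for at most one $t$.
\end{proof}

\section{Inner Bound for the Stability Region}\label{sec:inner}

\begin{proof}[Proof of Theorem~\ref{thm:in}]
Expanding the product one factor at a time gives
\[
\Psi=1+\sum_k\theta_{i_k}Z_{i_k}\prod_{j<k}(1+\theta_{i_j}Z_{i_j})\le1+\sum_k\frac{\theta_{i_k}Z_{i_k}}{\prod_{j<k}\bar q_{i_j}} .
\]
By Lemmas~\ref{lem:traffic}(a) and~\ref{lem:stat}, $\theta_i\nu_\emptyset(Z_i)\le x_iw_\emptyset$. If the network is unstable, then also $1\le uw_\emptyset$. Taking means under $\nu_\emptyset$ gives $w_\emptyset\le J_{IN}w_\emptyset$, so $J_{IN}\ge1$.

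In the notation (\ref{eq:loads}), the set $\mathcal R^1_{IN}\cap\mathcal R^R_{IN}$ of~\cite{PKET} is the set where the three numbers
\[
\frac{x_1}{q_1}+\frac{x_2}{\bar q_1}+\frac{x_0}{\bar q_1\bar q_2},\qquad
\frac{x_2}{q_2\bar q_1}+\frac{x_0}{\bar q_1\bar q_2},\qquad
\frac{x_0}{q_0\bar q_1\bar q_2}
\]
are all less than one. Take the order $(1,2,0)$. We have $u+x_i\le u/\bar q_i$ for every $i$, and $u+x_i=x_i/q_i$ when $u=u_i$. So $J_{IN}$ is at most the first, second or third number according as $u=u_1$, $u_2$ or $u_0$. The order $(2,1,0)$ covers $\mathcal R^2_{IN}\cap\mathcal R^R_{IN}$ in the same way.
\end{proof}

\section{Outer Bound for the Stability Region}\label{sec:outer}

In the first three subsections $B=\V\setminus\{k,l\}$ with $k\ne l$. The queues in $B$ are infinite, and we regard $(Q_k,Q_l)$ as the state.

\subsection{Test functions}

For $n=(n_k,n_l)\in\N^2$ let $\chi_n=\one\{Q_k\ge n_k,\ Q_l\ge n_l\}$. For $n\ne0$ define
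\[
f_n=\begin{cases}
\chi_n,& n_k,n_l\ge1,\\
(Q_k-n_k+1)^+,& n_l=0,\\
(Q_l-n_l+1)^+,& n_k=0.
\end{cases}
\]
We claim that, on $\N^2$,
\begin{equation}\label{eq:pos}
Gf_n=\sum_{n'\in\N^2}c(n,n')\chi_{n'}-c_n\chi_n,\qquad c(n,n')\ge0,\quad \sum_{n'}c(n,n')<\infty ,
\end{equation}
for some constant $c_n$.

If $n_k,n_l\ge1$, then $Z^T\chi_n=\chi_n$, and each $Z^T\chi_n(Q+\xi)$ equals some $\chi_{n'}(Q)$. So (\ref{eq:pos}) holds with $c_n=\Psi_{\max}$.

If $n_l=0$, a mark with $\xi_k=-1$ has $T=\{k\}$ and contributes $-\chi_n$. A mark with $\xi_k\ge0$ contributes $Z^T\sum_{j=1}^{\xi_k}\one\{Q_k\ge n_k-j\}$. This is a sum of $\xi_k$ functions $\chi_{n'}$, and $\xi_k$ has finite mean. The case $n_k=0$ is symmetric.

\subsection{Two independent queues}

\begin{lemma}\label{lem:ref}
Let $w>0$ and $\gamma=\rho^B(w)$. Suppose that $M_B(w)>w$ and $\gamma_k,\gamma_l<1$. Then there is a product law $m=m_k\otimes m_l$ on $\N^2$, with exponentially decaying tails, such that $m(Z_i)=\gamma_i$ for $i=k,l$ and $m(Gf_n)\ge0$ for all $n\ne0$.
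\end{lemma}
\begin{proof}
For $i=k,l$, truncate $A_i$ and erase it with a suitable probability, so as to obtain a bounded batch $\tilde A_i\le A_i$ with mean $\tilde\lambda_i=\lambda_iw/M_B(w)$. Let $\tilde G$ and $\tilde\xi$ be the generator and the marks with these arrivals. Since $f_n$ is nondecreasing, $Gf_n\ge\tilde Gf_n$. It suffices to arrange that $m(\tilde Gf_n)\ge0$.

\emph{Step 1: the marginals.}
Fix $i\in\{k,l\}$. Apply $\tilde G$ to functions of $Q_i$, and replace the indicator $Z_j$ of the other finite queue by the constant $\gamma_j$. The result is the generator of a single queue. Put
\[
K=\prod_{j\ne i}(1+\theta_j\gamma_j),\qquad \phi=\sum_j\mu_j\gamma_jr_{ji}.
\]
Slots in which $i$ is silent occur at rate $K$, and those among them that hand a packet to $i$ occur at rate $\phi$. While $Q_i\ge1$, slots in which $i$ transmits occur at rate $\theta_iK$, and those among them with a departure occur at rate $\mu_i$. Every slot ends with a batch $\tilde A_i$.

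Since $\gamma_i<1$ and $K(1+\theta_i\gamma_i)=M_B(w)$, the traffic equation reads
\begin{equation}\label{eq:single}
\mu_i\gamma_i=\tilde\lambda_iK(1+\theta_i\gamma_i)+\phi .
\end{equation}
The drift of the queue is $d_0=\tilde\lambda_iK+\phi$ at zero and $d_1=\tilde\lambda_iK(1+\theta_i)+\phi-\mu_i$ elsewhere. Equation (\ref{eq:single}) says that $(1-\gamma_i)d_0+\gamma_id_1=0$.

If $\gamma_i=0$, the queue has no input, and we let $m_i$ be the unit mass at zero. Otherwise $d_0>0>d_1$. The jumps are bounded, so the queue has a stationary law $m_i$ with an exponentially decaying tail. Its mean drift is zero, which forces $m_i(Z_i)=\gamma_i$.

Let $m=m_k\otimes m_l$. By construction, $m(\tilde Gf)=0$ for every Lipschitz function $f$ of one coordinate. This settles the cases $n_k=0$ and $n_l=0$.

\emph{Step 2: a tail inequality.}
Let $g_i(j)=m_i(Q_i\ge j)$. We show that
\begin{equation}\label{eq:tail}
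g_i(j+1)\ge\gamma_i\,g_i(j)\qquad(j\ge0).
\end{equation}
We may assume $\gamma_i>0$. Balance for $(Q_i-j)^+$ gives
\[
\mu_ig_i(j+1)\ \ge\ \phi\,g_i(j)+\tilde\lambda_i\Bigl[Kg_i(j)+\mu_ig_i(j+1)+(\theta_iK-\mu_i)\gamma_ig_i(j)\Bigr].
\]
Indeed, a batch raises $(Q_i-j)^+$ by its full size if it finds at least $j$ packets, and the bracket is a lower bound on the rate of such slots. Its three terms count silent slots, departures and failed transmissions. The last term uses $g_i(\max\{j,1\})\ge\gamma_ig_i(j)$.

By (\ref{eq:single}),
\[
\phi+\tilde\lambda_i\bigl[K+(\theta_iK-\mu_i)\gamma_i\bigr]=\mu_i(1-\tilde\lambda_i)\gamma_i .
\]
The left side is at least $d_0>0$, so $\tilde\lambda_i<1$. Substituting this identity and dividing by $\mu_i(1-\tilde\lambda_i)$ proves (\ref{eq:tail}).

\emph{Step 3: the case $n_k,n_l\ge1$.}
Put $h_i(Q_i)=\one\{Q_i\ge n_i\}-g_i(n_i)$. Then $\chi_n-h_kh_l$ is a sum of functions of one coordinate, so $m(\tilde G\chi_n)=m(\tilde G(h_kh_l))$. Define
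\[
\eta_i(T,j)=\begin{cases}m_i\bigl(h_i(Q_i+j)\bigr),& i\notin T,\\ m_i\bigl(Z_i\,h_i(Q_i+j)\bigr),& i\in T.\end{cases}
\]
Because $m$ is a product law,
\begin{equation}\label{eq:prod}
m(\tilde G\chi_n)=\sum_T\theta^T\,\E_T\bigl[\eta_k(T,\tilde\xi_k)\,\eta_l(T,\tilde\xi_l)-\eta_k(T,0)\,\eta_l(T,0)\bigr].
\end{equation}

Each $\eta_i(T,j)$ is nondecreasing in $j$. If $i\notin T$, then $\eta_i(T,0)=0$ and $\tilde\xi_i\ge0$. If $i\in T$, then $\tilde\xi_i\ge-1$, and (\ref{eq:tail}) gives
\[
\eta_i(T,-1)=g_i(n_i+1)-\gamma_ig_i(n_i)\ge0 .
\]
So all four factors in the bracket of (\ref{eq:prod}) are nonnegative.

If $T$ omits $k$ or $l$, the subtracted product is zero. If $T$ contains both, the slot is a collision, so $\tilde\xi_k,\tilde\xi_l\ge0$ and the first product is at least the second. The bracket is therefore nonnegative for every $T$ and every value of the mark.
\end{proof}

Step 3 treats each mark separately. This is why forwarding and dependent arrivals need no further argument.

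\subsection{A maximum principle}

\begin{lemma}\label{lem:max}
Assume that
\begin{equation}\label{eq:H}
M_B(w')<w'\quad\text{for every $w'>0$ with }\max\{\rho^B_k(w'),\rho^B_l(w')\}=1 .
\end{equation}
If $w>0$ and $M_B(w)>w$, then $w_B>w$.
\end{lemma}
\begin{proof}
By (\ref{eq:H}), $\rho^B_k(w)$ and $\rho^B_l(w)$ are less than one. Let $m$ be the law of Lemma~\ref{lem:ref}. We show that $\nu_B(\chi_n)\ge m(\chi_n)$ for all $n$. To control large $n$ we first construct a law with heavy tails.

\emph{Step 1: a perturbed system.}
Let $H$ satisfy $\Pr[H\ge j]=j^{-2}$ for integers $j\ge1$, so that $\E H<\infty$. In every slot, with probability $\delta\in(0,1)$, add $H$ extra packets to both $k$ and $l$. Let $G'$ be the new generator and $\nu'$ the limit law of its dominant system $B$.

For all small $\delta$ we have $\nu'(Z_k)<1$ and $\nu'(Z_l)<1$. To see this, suppose that $\nu'(Z_k)=1$, say, along a sequence $\delta\to0$. Then only $Z_l$ is random, so $\nu'(\Psi)=\prod_i(1+\theta_i\nu'(Z_i))$. Along a subsequence, $\nu'(\Psi)$ converges to some $w'\in[1,\Psi_{\max}]$. Lemma~\ref{lem:stat} and the continuity in Lemma~\ref{lem:traffic} give $\rho^B_k(w')=1$ and $M_B(w')=w'$. This contradicts (\ref{eq:H}).

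Fix such a small $\delta$. By Lemma~\ref{lem:stat}, $\nu'$ is a law on $\N^2$. By Lemma~\ref{lem:mono}, so is $\nu_B$.

We have $G'f_n\ge Gf_n$ everywhere. The inequality is strict where $Q_k=0$, as one sees from a ring with $T=\emptyset$, $A=0$ and large $H$. Since $\nu'(Q_k=0)>0$ and $\nu'(G'f_n)=0$,
\begin{equation}\label{eq:strict}
\nu'(Gf_n)<0\qquad(n\ne0).
\end{equation}
Let $|n|=\max\{n_k,n_l\}$. For $n\neq0$ the clock $T=\emptyset$ also gives $G'\chi_n\ge\delta|n|^{-2}-\Psi_{\max}\chi_n$, so
\begin{equation}\label{eq:heavy}
\nu'(\chi_n)\ge\delta|n|^{-2}/\Psi_{\max}.
\end{equation}

\emph{Step 2: comparison.}
Fix $\varepsilon>0$ and consider the ratio
\[
\frac{m(\chi_n)}{\nu_B(\chi_n)+\varepsilon\nu'(\chi_n)} .
\]
By (\ref{eq:heavy}) and the exponential tails of $m$, it tends to zero as $|n|\to\infty$. So it attains its maximum $\Gamma$ at some $n$.

Suppose $\Gamma>1$. Then $n\neq0$. The signed measure $\sigma=\Gamma(\nu_B+\varepsilon\nu')-m$ satisfies $\sigma(\chi_{n'})\ge0$ for all $n'$, and $\sigma(\chi_n)=0$. By (\ref{eq:pos}), $\sigma(Gf_n)\ge0$. On the other hand, $\nu_B(Gf_n)=0$, so (\ref{eq:strict}) and Lemma~\ref{lem:ref} give
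\[
\sigma(Gf_n)=\Gamma\varepsilon\,\nu'(Gf_n)-m(Gf_n)<0 .
\]
This contradiction shows that $\Gamma\le1$.

Letting $\varepsilon\to0$ yields $\nu_B(\chi_n)\ge m(\chi_n)$ for all $n$. The function $\Psi$ is a nonnegative combination of the $\chi_n$ with $n\in\{0,1\}^2$. Hence $w_B\ge m(\Psi)=M_B(w)>w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:out}}

Let $B\ne\emptyset$ be the set of nodes overloaded at $w$. By Lemma~\ref{lem:traffic}(b), $\rho^B(w)=\rho(w)$, so $M_B(w)>w$.

\emph{Case 1: at most one node lies outside $B$.}
At most one $Z_i$ is random under $\nu_B$, so $w_B=M_B(w_B)$ by Lemma~\ref{lem:stat}. If $l\notin B$, then $\rho^B_l$ is the minimum of $1$ and an affine function of $w$. Thus $M_B$ is concave with $M_B(0)>0$, and $M_B(w)/w$ is strictly decreasing. It follows that $w_B>w$, and Lemma~\ref{lem:escape} gives instability.

\emph{Case 2: exactly two nodes $k,l$ lie outside $B$.}
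Suppose that the network is stable. By Case 1,
\begin{equation}\label{eq:case1}
M(w'')\le w''\quad\text{whenever $w''>w$ and $k$ or $l$ is overloaded at $w''$.}
\end{equation}

Form a thinned network, whose quantities carry a hat. It keeps each new packet with probability $t^2$ and each forwarded packet with probability $t$, where $0<t<1$. It satisfies (A1)--(A3), and
\[
\hat a_i(w',\rho)=t\,a_i(tw',\rho),\qquad\text{hence}\qquad \hat\rho^B(w')\le\rho^B(tw').
\]
By continuity we can take $t$ so close to one that the nodes of $B$ are still overloaded at $w$ and $\hat M_B(w)>w$.

We check (\ref{eq:H}) for the thinned network. Suppose that $\hat\rho^B_k(w')=1$; the case of $l$ is the same. Then
\[
a_k(tw',\rho^B(tw'))\ \ge\ \mu_k/t\ >\ \mu_k\ \ge\ a_k(w,\rho^B(w)),
\]
so $tw'>w$. Therefore $\rho^B(tw')=\rho(tw')$, and $k$ is overloaded at $tw'$ in the original network. By (\ref{eq:case1}),
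\[
\hat M_B(w')\le M(tw')\le tw'<w' .
\]

Lemma~\ref{lem:max} now gives $\hat w_B>w$, so the thinned network is unstable by Lemma~\ref{lem:escape}. But by Lemma~\ref{lem:mono} it lies below the original network, and so is stable. This contradiction proves the first assertion.

\emph{Three nodes.}
If $N=2$, then at every $w>1/u$ at least one node is overloaded and at most two are not. So stability implies $M(w)\le w$ for $w>1/u$, and by continuity for $w=1/u$. There $\theta_i\rho_i=x_i/u$, which gives (\ref{eq:out}).

For the relay scheme, assume by symmetry that $u_1\ge u_2$. At $w=1/u_1\ge1/u$ we have $\rho_1=1$ and $\theta_2\rho_2=x_2/u_1$. Dropping the relay's factor from $M(w)\le w$ leaves
\[
\frac{x_2}{q_2\bar q_1}=\frac{u_2+x_2}{\bar q_1}\le\frac{u_1+x_2}{\bar q_1}=\frac{x_1}{q_1}+\frac{x_2}{\bar q_1}\le1 .
\]
Also $x_0<J_{OUT}\le1$. These are the inequalities that define $\mathcal R^1_{OUT}\cap\mathcal R^R_{OUT}$ in~\cite{PKET}, in non-strict form.\hfill$\square$

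\section{Closure of the Stability Region}\label{sec:closure}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let the order be $(b,k,l)$ and put $\gamma_i=u_i/u$, so that $1=\gamma_b\ge\gamma_k\ge\gamma_l$. Then
\[
J_{IN}=u(1+\theta_b)\bigl[1+\theta_k\gamma_k+(1+\theta_k)\theta_l\gamma_l\bigr],\qquad
J_{OUT}=u(1+\theta_b)(1+\theta_k\gamma_k)(1+\theta_l\gamma_l).
\]
Hence
\[
\frac{J_{IN}}{J_{OUT}}-1=\frac{\theta_k\theta_l\gamma_l(1-\gamma_k)}{(1+\theta_k\gamma_k)(1+\theta_l\gamma_l)} .
\]
This is nonnegative, vanishes if $\gamma_k=1$ or $\gamma_l=0$, and is nondecreasing in $\gamma_l$. At $\gamma_l=\gamma_k=z/(1+z)$ it equals
\[
\frac{q_kq_l\,z}{(\bar q_k+z)(\bar q_l+z)}\le\frac{q_kq_l}{(\sqrt{\bar q_k}+\sqrt{\bar q_l})^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
The loads $x_i$ do not depend on $q$, and $J_{OUT}\ge\kappa$ for every $q$. So $\kappa>1$ implies instability for every $q\in(0,1)^3$, by Theorem~\ref{thm:out}.

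If $\kappa<1$, choose $v>0$ and positive numbers $x_i'\ge x_i$ with $v\prod_i(1+x_i'/v)<1$. Set $\theta_i=x'_i/v$. Then $u\le v$ and $uw_\emptyset\le v\Psi_{\max}<1$, so the network is stable by (\ref{eq:unst}).

Now let all $x_i$ be positive. The derivative of $\log[v\prod_i(1+x_i/v)]$ with respect to $\log v$ is $1-\sum_ix_i/(v+x_i)$, which increases from $-2$ to $1$. So the infimum is attained at the unique $v$ for which the numbers $q_i=x_i/(v+x_i)$ sum to one. For this $q$,
\[
x_i=v\theta_i,\qquad \kappa=v/(\bar q_0\bar q_1\bar q_2).
\]
Thus $\kappa=1$ exactly when $x_i=q_i\prod_{j\ne i}\bar q_j$ for some $q\in(0,1)^3$ that sums to one. Together with (\ref{eq:loads}) this gives (\ref{eq:curve}). With this $q$ and the rates $t\lambda$ we have $u\Psi_{\max}=t<1$, so the network is stable by (\ref{eq:unst}).
\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate the formulas on the two examples of~\cite{PKET}. Both have $p_{10}=p_{20}=p_{03}=0.9$, $q_1=q_2=0.3$ and $q_0=0.45$. For these access probabilities, Corollary~\ref{cor:gap} gives $J_{IN}/J_{OUT}<1.055$. Both $J_{IN}$ and $J_{OUT}$ are homogeneous of degree one in $\lambda$, so this also bounds the ratio of the two thresholds on every ray.

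The first example has $p_{13}=p_{23}=0.25$, so $s_1=s_2=0.925$ and $\beta_1=\beta_2=0.75$. Table~\ref{tab} lists the threshold for $\lambda_1$ on four rays. On these rays the earlier outer bound exceeds the earlier inner bound by $46\%$ to $64\%$. The new bounds coincide on the axis and on the diagonal.

\begin{table}[h]
\centering
\caption{Thresholds for $\lambda_1$ when $p_{13}=p_{23}=0.25$.}\label{tab}
\begin{tabular}{c|cccc|c}
$\lambda_2/\lambda_1$ & Inner~\cite{PKET} & Inner (\ref{eq:in}) & Outer (\ref{eq:out}) & Outer~\cite{PKET} & Optimal $q$ (Theorem~\ref{thm:closure})\\ \hline
$0$   & 0.190 & 0.210 & 0.210 & 0.278 & 0.266\\
$1/4$ & 0.165 & 0.174 & 0.179 & 0.251 & 0.196\\
$1/2$ & 0.146 & 0.148 & 0.154 & 0.229 & 0.159\\
$1$   & 0.118 & 0.118 & 0.118 & 0.194 & 0.118
\end{tabular}
\end{table}

The second example has $p_{13}=p_{23}=0.4$, so $s_1=s_2=0.94$ and $\beta_1=\beta_2=0.6$. Theorem~\ref{thm:closure} lets us compare the networks with and without the relay when both optimize their access probabilities. On the diagonal, the relay raises the threshold per source from $0.100$ to $0.131$. On the axis it lowers the threshold from $0.400$ to $s_1/(1+\sqrt{\beta_1})^2\approx0.298$. So neither closure contains the other. For a single source, it was already observed in~\cite{Rong,Partial} that full cooperation need not enlarge the region.

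\section{Conclusions}\label{sec:concl}

For i.i.d.\ arrivals and access probabilities in $(0,1)$, we reduced the stability of a relay-assisted network of any size to one inequality, apart from its equality case. For two sources and one relay we tightened both bounds of~\cite{PKET} and found the closure of the stability region up to its boundary.

The equality cases and a closed form for $\pi_b$ remain open. So does the closure for $N\ge3$. Our achievability argument works for every $N$, but the converse uses the sign pattern (\ref{eq:pos}), which we have only for two finite queues. A converse for all $N$ would include the conjecture on slotted ALOHA recalled in Section~\ref{sec:intro}.

\end{document}
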